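# JOINTLY SPARSE SYSTEMS WITH ENDOGENOUS REGRESSORS AND COMPUTABLE CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $G$ linear equations sharing $K$ possibly endogenous regressors, of which at most $s$ enter the system. Existing identification robust confidence sets computed by linear programming are guaranteed to be bounded only when the concentration parameter exceeds $s^2$, whatever $G$. We show that, up to logarithms, $s^2$ can be replaced by
$$t^2+\max_H |H|^2/\operatorname{rank}(\beta_H),$$
where $t$ is the excess of $s$ over the true sparsity and $H$ ranges over sets of nonzero rows of the coefficient matrix $\beta$. For rows in general position and $G\le s$, this is of order $t^2+s^2/G$. Our sets are computed in polynomial time. They have finite sample coverage for Gaussian errors and an arbitrary first stage. Boundedness is proved for well conditioned Gaussian designs, with $G$ below the concentration parameter and ranks measured at the noise level. In a benchmark design with $K\le n$, and under the partite planted clique conjecture, the same expression with exact ranks is necessary for every $\beta$, up to logarithms.

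## 1. Introduction

We consider a system of $G$ structural equations
$$y_i=\beta^\top x_i+u_i,\qquad i=1,\dots,n; \tag{1.1}$$
$$\mathbb E[z_iu_i^\top]=0; \tag{1.2}$$
$$|J(\beta)|\le s. \tag{1.3}$$
Here $\beta$ is a $K\times G$ matrix and $J(\beta)$ is the set of its nonzero rows. The vector $z_i\in\mathbb R^K$ holds one instrument for each regressor. It can consist of combinations of other instruments, fixed in advance or fitted on an independent sample. Demand systems, and studies of many outcomes of the same treatments, have this form.

Gautier, Rose, and Tsybakov (2018), henceforth GRT, call a bound such as $s$ a sparsity certificate. They construct confidence sets which are valid under a certificate and leave the first stage unrestricted. The exact set is nonconvex, so they relax it using semidefinite programs (see also Gautier and Rose (2022)) or, for large $K$, linear programs. Relaxation has a cost. Suppose that $\mathbb E[z_ix_i^\top]=\rho I$ and let $\lambda=n\rho^2$ be the concentration parameter. The $\ell_1$ sensitivity of GRT is then at most of order $\rho/s$. Their Proposition 6.1 needs it to exceed the sampling error, which requires $\lambda\gtrsim s^2$.

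Section 7.2 of GRT handles systems by a union bound over equations, and mentions row sparsity without pursuing it. We ask whether *additional equations make it possible to compute bounded confidence sets from weaker or fewer instruments.*

For one equation, the square $s^2$ is a familiar barrier. With $L\le K/2$ linear measurements, the verifiable conditions of Juditsky and Nemirovski (2011) stop at $s$ of order $\sqrt L$. Koiran and Zouzias (2014), Wang, Berthet, and Plan (2016), and Ding, Kunisky, Wein, and Bandeira (2021) give evidence that the restricted isometry property is hard to certify, the last two beyond that order.

For several equations, joint sparsity is known to help estimation when the design is assumed to be good; see Eldar and Rauhut (2010), Lounici, Pontil, van de Geer, and Tsybakov (2011), and Obozinski, Wainwright, and Jordan (2011). A robust confidence set cannot make that assumption, and has to exclude the competing supports from the data. The closest results concern uniqueness without noise. Chen and Huo (2006) and Davies and Eldar (2012) add the rank of $\beta$ to the spark of the measurement matrix. Combined with a verifiable bound on the spark, this allows $s\lesssim\sqrt L+G$. Feng and Bresler (1996) treat linearly independent rows. Tropp (2010) uses a rank inequality to exclude competing representations of a generic signal, and we use an inequality of the same kind.

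We obtain three results. First, we give confidence statements which have finite sample coverage for Gaussian errors and any first stage (Proposition 3.1 and Theorem 4.1). They do not verify that the first stage has no sparse null direction. They only bound the number of such directions that a competing support can contain. This is enough because, to dispense with the regressors in a set $H$, a competitor needs $\operatorname{rank}(\beta_H)$ of them.

Second, let $t=s-|J(\beta)|$ be the slack in the certificate. For well conditioned Gaussian designs and $G\lesssim\lambda$, the sets are bounded once $\lambda$ exceeds
$$t^2+\max_{\emptyset\ne H\subseteq J(\beta)}\frac{|H|^2}{\operatorname{rank}(\beta_H)} \tag{1.4}$$
by a logarithmic factor, ranks being measured at the noise level (Theorem 5.1). Without noise, take a Gaussian first stage with $L$ instruments, rows in general position, $G\le s$, and slack below $\sqrt L$. Point identification can then be certified up to $s$ of order $\sqrt{GL}$ instead of $\sqrt L+G$, ignoring logarithms (Corollary 5.1).

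Third, in a benchmark design with $K\le n$, and under the partite planted clique conjecture, no polynomial-time method improves on (1.4) by more than logarithms, at any $\beta$ (Theorem 6.1). The appendix contains the proofs.

## 2. Preliminaries

**2.1. Notations.** The data matrices are $Y$, $X$, and $Z$, and $U(\beta)\triangleq Y-X\beta$. We assume $K\ge3$ and $1\le s\le K/2$. The subscript $g$ selects the column of equation $g$. For $H\subseteq[K]$, $\beta_H$ is obtained by setting to zero the rows outside $H$, and likewise for vectors. We write $s_0\triangleq|J(\beta)|$ and $t\triangleq s-s_0$.

The norms $|\cdot|_q$ are entrywise, $\|\cdot\|$ is the operator norm, and $\|v\|_n\triangleq|v|_2/\sqrt n$. The Euclidean norm of the $2s$ largest entries of $v$ in absolute value is $|v|_{(2s)}$. The $k$th largest singular value is $\mathrm{sv}_k$, and is zero if $k$ exceeds a dimension of the matrix. The confidence level is $1-\alpha$, and $\ell\triangleq\log(KG/\alpha)$.

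**2.2. Overlap of the Equations.** For $\tau\ge0$, let $\operatorname{rank}_\tau(\beta_H)$ be the smallest dimension of a linear subspace lying within distance $\tau$ of every row of $\beta_H$. Define
$$\Lambda_\tau(\beta)\triangleq\max_{\emptyset\ne H\subseteq J(\beta)}\frac{|H|^2}{\operatorname{rank}_\tau(\beta_H)},\qquad \Lambda_\tau(0)\triangleq0 .$$
This quantity is nondecreasing in $\tau$, is at least $s_0$, and equals $\Lambda_0(\beta)$ for small $\tau$. It is finite if and only if every nonzero row has norm larger than $\tau$. Note that $s\le t^2+\Lambda_\tau(\beta)$.

*Example 1.* If $G=1$, then $\Lambda_0=s_0^2$. If half of the nonzero rows are proportional, then $\Lambda_0\ge s_0^2/4$, however large the rank of $\beta$.

*Example 2.* If the nonzero rows are in general position, then $\Lambda_0=\max(s_0,s_0^2/G)$.

*Example 3.* Suppose that the nonzero rows have norms at least $2\tau$ and unit directions $e_j$. Let $\psi\triangleq\|\sum_je_je_j^\top\|$, which is the sparsity-overlap function of Obozinski, Wainwright, and Jordan (2011) for uncorrelated regressors. If a row is within $\tau$ of a subspace, the projection of $e_j$ on it has squared norm at least $3/4$. Hence $3|H|/4\le\psi\operatorname{rank}_\tau(\beta_H)$ and $\Lambda_\tau\le4s_0\psi/3$. For independent uniform directions, $\psi\lesssim1+s_0/G$ with high probability (Vershynin (2018), Theorem 4.6.1). Thus $\Lambda_\tau$ has the order found in Example 2.

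**2.3. Honesty and Computation.** A distribution and a matrix $\beta$ form an *admissible pair* if (1.3) holds and, given $Z$, the rows of $U(\beta)$ are i.i.d. centered Gaussian. Their covariance matrix is unknown and arbitrary. Nothing is assumed about $X$.

A statistic $\widehat T\in[0,\infty]$ is an *honest bound* if $\mathbb P(\|\beta\|\le\widehat T)\ge1-\alpha$ for all admissible pairs. A confidence set reported with a center and a radius provides one. A test of $\beta_H=0$ is *honest* if it rejects with probability at most $\alpha$ for all admissible pairs with $\beta_H=0$.

Algorithms use real arithmetic and can draw uniform and Gaussian variables.

## 3. A First Confidence Set

Let $\widehat S$ be the set of matrices $\beta$ which satisfy (1.3) and
$$\frac1n\left|\Delta^\top Z^\top U(\beta)a\right|\le r\,\|Z\Delta\|_n\|U(\beta)a\|_n \tag{3.1}$$
for all $a\in\mathbb R^G$ and all $\Delta\in\mathbb R^K$ with at most $2s$ nonzero entries. Assuming that the denominator is positive, we take
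$$r\triangleq\frac{\sqrt{2s}+\sqrt G+\sqrt{2\log(2K^{2s}/\alpha)}}{\sqrt n-\sqrt G-\sqrt{2\log(2/\alpha)}}. \tag{3.2}$$

**Proposition 3.1.** *For all admissible pairs, $\mathbb P(\beta\in\widehat S)\ge1-\alpha$.*

**Remark 3.1.** It matters that (3.1) normalizes every linear combination of the equations. Suppose that an $s$-sparse $\Delta$ satisfies $Z^\top X\Delta=0$ and $X\Delta\ne0$. Setting every $\beta_g$ equal to a large multiple of $\Delta$ then satisfies the self-normalized constraints of each equation taken separately. A set defined by a union bound over equations is therefore unbounded as soon as one such direction exists.

## 4. Computable Confidence Sets

**4.1. Construction.** Take any pilot estimator $\widehat\beta$ whose row support $\widehat J$ has at most $s$ elements, and any positive $\kappa\ge r$. Write $\widehat U\triangleq U(\widehat\beta)$. We compute three quantities.

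The first is a radius:
$$\widehat\delta_g\triangleq\frac2\kappa\left(\left|\tfrac1nZ^\top\widehat U_g\right|_{(2s)}+r\|\widehat U_g\|_n\right),\qquad \widehat\delta\triangleq\Big(\sum_{g=1}^G\widehat\delta_g^2\Big)^{1/2}.$$

The second describes the first stage. Let
$$\widehat A\triangleq\frac{Z^\top X+X^\top Z}{2\kappa n}-\frac{Z^\top Z+X^\top X}{n}-I,$$
$$\widehat\mu\triangleq\min\left\{|N|_\infty:\ N=N^\top,\ N\text{ vanishes outside }\widehat J^c\times\widehat J^c,\ \widehat A+N\succeq0\right\}. \tag{4.1}$$
This semidefinite program resembles the dual of the relaxation of d'Aspremont, El Ghaoui, Jordan, and Lanckriet (2007). Any feasible value can replace the minimum. If the program is infeasible, we set $\widehat\mu=\infty$ and make no statement.

The third describes the rows of $\widehat\beta$. For $R\subseteq\widehat J$, call $F\subseteq R$ a *basis* of $R$ if the following two conditions hold.

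- The rows in $F$ are linearly independent, and each is at distance at least $2\widehat\delta$ from the span of the others.
- Every row in $R$ is within $4\widehat\delta$ of the span of the rows in $F$.

**Algorithm 4.1.** Set $R_1=\widehat J$. For $i=1,2,\dots$, find a basis $F_i$ of $R_i$ and set $R_{i+1}=R_i\setminus F_i$. Stop when $F_i$ is empty, and call $R_\infty$ the remaining set. Return the function
$$\widehat\phi(k)\triangleq|R_\infty|+\sum_i\min(|F_i|,2k).$$

**Lemma 4.1.** *A basis can be found with $O(s\log(2+\|\widehat\beta\|/\widehat\delta))$ insertions and deletions of rows, or with at most $s$ if $\widehat\delta=0$. If $H\subseteq\widehat J$ and $\mathrm{sv}_{k+1}(\widehat\beta_H)\le\widehat\delta$, then $|H|\le\widehat\phi(k)$.*

Bases are found by locally maximizing a volume, as in Gu and Eisenstat (1996). Removing successive bases is a device of Nagamochi and Ibaraki (1992) for graphs.

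**4.2. Basic Bounds.** Define
$$\widehat k\triangleq\max\left\{k\in\{0,\dots,G\}:\ k\le4\widehat\mu^2\big(s-|\widehat J|+\widehat\phi(k)\big)^2\right\}. \tag{4.2}$$

**Theorem 4.1.** *For all $r\ge0$, all $\widehat\beta$ and $\kappa$ as above with $\widehat\mu<\infty$, and all $\beta\in\widehat S$:*

*(i) $\mathrm{sv}_{\widehat k+1}(\beta-\widehat\beta)\le\widehat\delta$;*

*(ii) $|\widehat J\setminus J(\beta)|\le\widehat\phi(\widehat k)$;*

*(iii) if $\widehat k=0$, then $|\beta_g-\widehat\beta_g|_2\le\widehat\delta_g$ for all $g$.*

The integer $\widehat k$ bounds the number of linear combinations of the equations which are left undetermined. When it is zero, item (iii) is a bounded confidence set. When it is positive, item (ii) is still an upper confidence bound on the number of false discoveries, in the sense of Goeman and Solari (2011).

The theorem is deterministic. As with the tuning parameter in GRT, one can try many pilots and values of $\kappa$ and intersect the conclusions without losing coverage.

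## 5. Rates and Identification

**5.1. Rates.** The next assumption is used to study the size of the sets. It plays no role in their coverage.

**Assumption 5.1.** The vectors $(x_i,z_i,u_i)$ are i.i.d. centered Gaussian, and (1.1)–(1.3) hold. For some $b\ge1$, $\rho>0$, and $\sigma\ge0$, with $\Psi\triangleq\mathbb E[z_ix_i^\top]$,
$$\mathbb E[x_ix_i^\top]\preceq bI,\quad \mathbb E[z_iz_i^\top]\preceq bI,\quad \tfrac12(\Psi+\Psi^\top)\succeq\rho I,\quad\|\Psi\|\le b\rho,\quad\max_g\mathbb E[u_{gi}^2]\le\sigma^2 .$$

We write $\lambda\triangleq n\rho^2$. The assumption allows $K>n$, small $\rho$, and endogeneity of all regressors. It also covers well conditioned exogenous designs with $Z=X$.

**Algorithm 5.1.** Let $r_0\triangleq2\max_j\|Z_j\|_n\sqrt{\ell/n}$, where $Z_j$ is column $j$ of $Z$. For each $g$, let $\widetilde\beta_g$ minimize $|v|_1$ subject to $|Z^\top(Y_g-Xv)/n|_\infty\le\sigma r_0$. For each $j\in\{0,\dots,s\}$, form a pilot by keeping the $j$ rows of $\widetilde\beta$ of largest norm. Run the construction of Section 4 for each pilot and each $\kappa\in\{r,2r,4r,\dots\}\cap(0,1]$.

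The value of $\sigma$ enters only through the pilots, so a wrong guess does not affect coverage.

**Theorem 5.1.** *There exists $C_0$, depending only on $b$, with the following property. Let Assumption 5.1 hold, let $\tau\triangleq C_0\sigma\sqrt{G(s\ell+G)/\lambda}$, and suppose that*
$$\lambda\ge C_0\big((s+\Lambda_\tau(\beta))\ell+G\big). \tag{5.1}$$
*Then, with probability at least $1-C_0/K$, one of the runs of Algorithm 5.1 has $\widehat J=J(\beta)$, $\widehat\mu<\infty$, and*
$$\max_g\widehat\delta_g\le C_0\sigma\sqrt{\frac{s\ell+G}{\lambda}},\qquad \widehat k\le\frac{C_0t^2\ell}{\lambda},\qquad\widehat\phi(\widehat k)\le C_0\,t\sqrt{\frac{\Lambda_\tau(\beta)\ell}{\lambda}} .$$
*In particular, the confidence set is bounded if moreover $\lambda>C_0t^2\ell$.*

Condition (5.1) contains a beta-min condition, because it requires $\Lambda_\tau(\beta)$ to be finite. When $G\le s\ell$, the radius has the usual order $\sigma\sqrt{s\ell/\lambda}$. In Example 3 with uniform directions and $G\le s$, the set is bounded once $\lambda\gtrsim(t^2+s^2/G)\ell$.

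**Remark 5.1.** Under Assumption 5.1, the exact set $\widehat S$ is bounded with probability at least $1-C_0/K$ as soon as $\lambda\ge C_0(s\ell+G)$, for every $\beta$. This is shown after the proof of Theorem 5.1. In Example 3, with $G$ of order $s$ and $t\le\sqrt s$, the computable set needs no more than this, up to a constant.

**5.2. Fewer Instruments than Regressors.** The same method applies to the sparse identified set when the population moments are given.

**Corollary 5.1.** *Fix $\beta$ with $|J(\beta)|\le s$, and let $\Psi$ be an $L\times K$ matrix of independent standard Gaussian entries. There is an absolute constant $C$ such that, if*
$$L\ge C\big(t^2+\Lambda_0(\beta)\big)\log K,$$
*then the following holds with probability at least $1-C/K$. Given $(\Psi,\Psi\beta,s)$, a polynomial-time algorithm returns $\beta$ and certifies that no other matrix $\beta'$ with at most $s$ nonzero rows satisfies $\Psi\beta'=\Psi\beta$. On no input does the algorithm issue a false certificate.*

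## 6. A Computational Lower Bound

We use the benchmark design
$$x_i=\rho z_i+v_i+w_i,\qquad 0<\rho\le1. \tag{6.1}$$
The vectors $z_i$, $w_i$, and $(u_i,v_i)$ are independent, i.i.d. over $i$, and centered Gaussian. The first two have identity covariance, and $\mathbb E[v_iv_i^\top]\preceq I$. Assumption 5.1 holds with $b=3$.

The hardness assumption is the partite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). We take it in the form with advice and vanishing advantage.

**Assumption 6.1.** Split $d$ vertices into $m$ known parts of equal size. Consider the random graph $G(d,1/2)$, and the same graph with a clique added on one uniformly chosen vertex from each part. If $d\to\infty$ and $m=o(\sqrt d)$, the acceptance probabilities under these two distributions differ by $o(1)$ for every randomized polynomial-time algorithm with advice.

**Theorem 6.1.** *Let Assumption 6.1 hold. Consider any sequence of designs (6.1) and matrices $\beta$ satisfying (1.3), with $K\to\infty$, $K\le n\le K^{O(1)}$, $G\le n$, $s=o(\sqrt K)$, and $\lambda\ge1$.*

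*(i) If $\lambda\log^2K=o(t^2+\Lambda_0(\beta))$, every honest bound computed in polynomial time satisfies*
$$\limsup\mathbb P(\widehat T<\infty)\le\alpha .$$

*(ii) Let $H\subseteq J(\beta)$ be nonempty and $k\triangleq\operatorname{rank}(\beta_H)$. If $k\le(t+|H|)/4$ and $\lambda\log^2K=o((t+|H|)^2/k)$, every honest test of $\beta_H=0$ computed in polynomial time has power at most $\alpha+o(1)$.*

The theorem holds however small the structural errors are. It also holds if the procedure is handed the true $\beta$ as a pilot.

Fix $\alpha$, let $G\le s$, and suppose that $\Lambda_\tau(\beta)$ and $\Lambda_0(\beta)$ have the same order. Theorems 5.1 and 6.1 then locate the threshold for computable bounded sets at (1.4), within a factor $\log^3K$.

For Example 3 with uniform directions, $G\le s/4$, and $t\le s_0$, the two theorems give three regimes in the benchmark. Logarithms are omitted in Table 1.

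**Table 1.** What can be established honestly in polynomial time, under the conditions of Theorem 6.1

| Instrument strength | Bounded set | Relevant regressors confirmed |
|---|---|---|
| $\lambda\ll s^2/G$ | no | none |
| $s^2/G\ll\lambda\ll t^2$ | no | all but an unspecified vanishing fraction |
| $\lambda\gg s^2/G+t^2$ | yes | all |

Additional equations thus lower the cost of the part of the certificate which is used. They do not lower the cost of its slack. We do not prove a lower bound for $K>n$ or for the setting of Corollary 5.1, and the two theorems need not match when $\Lambda_\tau(\beta)\gg\Lambda_0(\beta)$.

## Appendix

**A.1. Some Facts on Gaussian Matrices.** Let $\Theta$ be a $p\times q$ matrix of independent standard Gaussian entries, and let $x>0$. By Davidson and Szarek (2001, Theorem II.13), each of the following holds with probability at least $1-e^{-x^2/2}$:
$$\|\Theta\|\le\sqrt p+\sqrt q+x,\qquad\mathrm{sv}_q(\Theta)\ge\sqrt p-\sqrt q-x. \tag{A.1}$$
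It follows that, for independent $\xi_1,\dots,\xi_p\sim N(0,\Sigma)$ in $\mathbb R^q$, with probability at least $1-2e^{-x}$,
$$\Big\|\sum_{i=1}^p(\xi_i\xi_i^\top-\Sigma)\Big\|\le C\|\Sigma\|\big(\sqrt{p(q+x)}+q+x\big). \tag{A.2}$$

**A.2. Proofs.**

**Proof of Proposition 3.1.** Condition on $Z$ and write $U(\beta)=U_0\Sigma^{1/2}$, where $U_0$ is standard Gaussian. For a set $T$ of $2s$ indices, let $P_T$ project on the span of the corresponding columns of $Z$. If $\Delta$ is supported on $T$, then
$$|\Delta^\top Z^\top U(\beta)a|\le\frac{\|P_TU_0\|}{\mathrm{sv}_G(U_0)}\,|Z\Delta|_2\,|U(\beta)a|_2 .$$
By (A.1) and a union bound over at most $K^{2s}$ sets, $\max_T\|P_TU_0\|$ is at most the numerator of (3.2), except with probability $\alpha/2$. By (A.1), $\mathrm{sv}_G(U_0)$ is at least the denominator, except with probability $\alpha/2$. ∎

**Proof of Lemma 4.1.** Start from $F=\emptyset$. If a row of $F$ is at distance less than $2\widehat\delta$ from the span of the others, delete it. Otherwise, insert a row of $R$ at distance more than $4\widehat\delta$ from the span of $F$. When neither move is possible, $F$ is a basis.

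If $\widehat\delta=0$, there are no deletions. If $\widehat\delta>0$, consider the volume spanned by the rows of $F$, divided by $(2\widehat\delta)^{|F|}$. This ratio starts at 1, at least doubles at each insertion, and increases at each deletion. It never exceeds $\max(1,\|\widehat\beta\|/\widehat\delta)^s$. This bounds the number of insertions, hence also the number of deletions.

For the second claim, let $p=|H\cap F_i|$ and suppose that $p>k$. Let $M$ consist of these $p$ rows. It has full row rank and $\mathrm{sv}_{k+1}(M)\le\widehat\delta$, so $\widehat\delta>0$. Each diagonal entry of $(MM^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. Therefore
$$\frac{p-k}{\widehat\delta^2}\le\operatorname{tr}\big((MM^\top)^{-1}\big)\le\frac{p}{4\widehat\delta^2},$$
which gives $p\le4k/3$. In all cases $|H\cap F_i|\le\min(|F_i|,2k)$. Sum over $i$ and add $|R_\infty|$. ∎

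**Proof of Theorem 4.1.** Set $D=\beta-\widehat\beta$, $S=J(\beta)\setminus\widehat J$, and $H=\widehat J\setminus J(\beta)$. By (1.3),
$$|S|\le s-|\widehat J|+|H|. \tag{A.3}$$
Let $N$ solve (4.1). The squared eigenvalues of its $S\times S$ block sum to at most $\widehat\mu^2|S|^2$, so at most $4\widehat\mu^2|S|^2$ eigenvalues exceed $1/2$. Let $\mathcal V$ be the space of $a\in\mathbb R^G$ such that $(Da)_S$ is orthogonal to the corresponding eigenvectors. Its codimension $k$ satisfies
$$k\le\min(G,4\widehat\mu^2|S|^2). \tag{A.4}$$

Take $a\in\mathcal V$ and $\Delta=Da$. This vector is supported on $\widehat J\cup S$, which has at most $2s$ elements. Because $N$ vanishes on the rows and columns in $\widehat J$, we have $\Delta^\top N\Delta=\Delta_S^\top N\Delta_S\le|\Delta|_2^2/2$. The constraint $\widehat A+N\succeq0$ yields
$$\tfrac1n\Delta^\top Z^\top X\Delta\ge\kappa\left(\tfrac12|\Delta|_2^2+\|Z\Delta\|_n^2+\|X\Delta\|_n^2\right). \tag{A.5}$$
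Also, $X\Delta=\widehat Ua-U(\beta)a$. By (3.1) and the triangle inequality,
$$\tfrac1n\Delta^\top Z^\top X\Delta\le|\Delta|_2\left|\tfrac1nZ^\top\widehat Ua\right|_{(2s)}+r\|Z\Delta\|_n\big(\|\widehat Ua\|_n+\|X\Delta\|_n\big).$$
Since $r\le\kappa$, we have $r\|Z\Delta\|_n\|X\Delta\|_n\le\frac\kappa2(\|Z\Delta\|_n^2+\|X\Delta\|_n^2)$. With $\omega^2=|\Delta|_2^2+\|Z\Delta\|_n^2$, the last two displays give
$$\tfrac\kappa2\omega^2\le\omega\left(\left|\tfrac1nZ^\top\widehat Ua\right|_{(2s)}+r\|\widehat Ua\|_n\right).$$
The term in parentheses is a seminorm in $a$. Hence
$$|Da|_2\le\sum_g|a_g|\widehat\delta_g\le\widehat\delta|a|_2\qquad\text{for all }a\in\mathcal V. \tag{A.6}$$

By the min-max theorem, $\mathrm{sv}_{k+1}(D)\le\widehat\delta$. Since $D_H=-\widehat\beta_H$, Lemma 4.1 gives $|H|\le\widehat\phi(k)$. By (A.3) and (A.4), $k$ satisfies the inequality in (4.2), so $k\le\widehat k$. This proves (i) and (ii). If $\widehat k=0$, then $\mathcal V=\mathbb R^G$, and (iii) is (A.6) at the coordinate vectors. ∎

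**Proof of Theorem 5.1.** Write $J=J(\beta)$. Constants $C$ depend only on $b$, and $C_0$ is chosen large relative to them. Since $\rho\le\|\Psi\|\le b$, we have $n\ge\lambda/b^2$. Thus (5.1) and (3.2) give
$$r\le C\sqrt{(s\ell+G)/n}\le\rho/(2b+2)\le1/2 .$$
We consider the run with $j=s_0$ and the nonrandom grid value $\kappa\in(\rho/(4b+4),\rho/(2b+2)]$.

*Step 1: deviations.* For $P,Q\in\{X,Z\}$, let $E^{PQ}=P^\top Q/n-\mathbb E[P^\top Q/n]$. Apply (A.2) to the subvectors of $(x_i,z_i)$ and use union bounds. With probability at least $1-C/K$,
$$|E^{PQ}|_\infty\le C\sqrt{\ell/n},\quad\text{and all }2s\times2s\text{ submatrices of }E^{PQ}\text{ have norm at most }C\sqrt{s\ell/n}. \tag{A.7}$$
The matrix $U=U(\beta)$ is independent of $Z$. Gaussian tail bounds show that, with probability at least $1-C/K$, for all $g$,
$$|Z^\top U_g/n|_\infty\le\sigma r_0\le C\sigma\sqrt{\ell/n},\qquad\|U_g\|_n\le2\sigma .$$
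We work on these events.

*Step 2: the pilot.* This step follows the analysis of the Dantzig selector in Candès and Tao (2007) and Bickel, Ritov, and Tsybakov (2009). Let $\Delta=\widetilde\beta_g-\beta_g$. Since $\beta_g$ is feasible,
$$|\Delta|_1\le2|\Delta_J|_1\le2\sqrt s|\Delta|_2,\qquad |Z^\top X\Delta/n|_\infty\le2\sigma r_0 .$$
Split $\Delta$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|\Delta|_2+|\Delta|_1/\sqrt s\le3|\Delta|_2$. By (A.7) and (5.1), $|\Delta^\top E^{ZX}\Delta|\le\rho|\Delta|_2^2/2$. Therefore
$$\tfrac\rho2|\Delta|_2^2\le\tfrac1n\Delta^\top Z^\top X\Delta\le4\sigma r_0\sqrt s|\Delta|_2,$$
and $|\Delta|_2\le C\sigma\sqrt{s\ell/\lambda}$.

Every row of $\widetilde\beta-\beta$ thus has norm at most $\eta\triangleq C\sigma\sqrt{Gs\ell/\lambda}$. Because $\Lambda_\tau(\beta)$ is finite, the nonzero rows of $\beta$ have norms larger than $\tau\ge2\eta$. Hence $\widehat J=J$.

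The vector $\widehat\beta_g-\beta_g=\Delta_J$ is supported on $J$. Using (A.7) and $\|\Psi\|\le b\rho$, we obtain
$$|Z^\top\widehat U_g/n|_{(2s)}\le\sqrt{2s}\,\sigma r_0+(b+1)\rho|\Delta|_2\le C\sigma\sqrt{s\ell/n},$$
$$\|\widehat U_g\|_n\le2\sigma+C|\Delta|_2\le C\sigma .$$
This gives $\widehat\delta_g\le C\sigma\sqrt{(s\ell+G)/\lambda}$. In particular, $4\widehat\delta+\eta\le\tau$.

*Step 3: the semidefinite program.* We show that $\widehat\mu\le C\sqrt{\ell/\lambda}$. By the choice of $\kappa$, $\mathbb E\widehat A\succeq I$. The matrix $E=\widehat A-\mathbb E\widehat A$ is a combination of the four matrices $E^{PQ}$, with coefficients at most $C/\rho$ in absolute value. By (A.7) and (5.1), $|E|_\infty\le C\sqrt{\ell/\lambda}$, and the $J\times J$ block of $E$ has norm at most $1/4$.

Let $E_{J\cdot}$ be the submatrix of the rows in $J$. We claim that, with probability at least $1-C/K$, there is a symmetric $N'$ such that
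$$E_{J\cdot}^\top E_{J\cdot}\preceq\tfrac18I+N',\qquad|N'|_\infty\le C\sqrt{\ell/\lambda}. \tag{A.8}$$
This is trivial if $J$ is empty. Otherwise, fix $(P,Q)$. Write the columns of $P$ in $J$ as $\Phi\Omega^{1/2}$, where $\Phi$ is an $n\times s_0$ standard Gaussian matrix and $\|\Omega\|\le b$. Gaussian regression gives $Q=\Phi B+\Xi$. Here $\Xi$ is independent of $\Phi$, its rows are i.i.d. $N(0,\Sigma_\Xi)$, and $B^\top B+\Sigma_\Xi\preceq bI$. With $\Upsilon=\Phi^\top\Phi/n$,
$$E^{PQ}_{J\cdot}=\Omega^{1/2}\left((\Upsilon-I)B+n^{-1/2}\Upsilon^{1/2}\Theta\right),\qquad\Theta=(\Phi^\top\Phi)^{-1/2}\Phi^\top\Xi .$$
The $s_0$ rows of $\Theta$ are i.i.d. $N(0,\Sigma_\Xi)$. By (A.2), with probability at least $1-C/K$,
$$\|\Upsilon-I\|\le C\sqrt{s\ell/n}\le1,\qquad \Theta^\top\Theta=s_0\Sigma_\Xi+N'',\qquad|N''|_\infty\le C(\sqrt{s\ell}+\ell).$$
Consequently,
$$(E^{PQ}_{J\cdot})^\top E^{PQ}_{J\cdot}\preceq2b^2\|\Upsilon-I\|^2I+\frac{4b}n\Theta^\top\Theta\preceq\frac{Cs\ell}nI+\frac{4b}nN''.$$
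Combining the four terms by the Cauchy-Schwarz inequality gives $E_{J\cdot}^\top E_{J\cdot}\preceq(Cs\ell/\lambda)I+N'$, with $|N'|_\infty\le C(\sqrt{s\ell}+\ell)/\lambda$. By (5.1), this implies (A.8).

For any $\Delta$, we have $2\Delta_J^\top E\Delta_{J^c}\ge-\frac14|\Delta_J|_2^2-4|E_{J\cdot}\Delta_{J^c}|_2^2$. Together with (A.8), this yields
$$\Delta^\top\widehat A\Delta\ge\tfrac12|\Delta|_2^2+\Delta_{J^c}^\top(E-4N')\Delta_{J^c}.$$
Let $N$ equal $4N'-E$ on $J^c\times J^c$ and zero elsewhere. Then $\widehat A+N\succeq I/2$, so $N$ is strictly feasible in (4.1) and $\widehat\mu\le C\sqrt{\ell/\lambda}$.

*Step 4: the bases.* Write $\Lambda=\Lambda_\tau(\beta)$. If $J$ is empty, $\widehat\phi$ vanishes. Otherwise, the rows of $\beta_{R_i}$ are within $4\widehat\delta+\eta\le\tau$ of a subspace of dimension $|F_i|$, so
$$|F_i|\ge|R_i|^2/\Lambda .$$
It follows that $R_\infty$ is empty and $\widehat\phi(0)=0$. It also follows that $1/|R_{i+1}|\ge1/|R_i|+1/\Lambda$ while $R_{i+1}$ is nonempty. Since $|R_1|=s_0\le\Lambda$, we get $|R_{i+1}|\le\Lambda/(i+1)$ for all $i\ge0$. For $k\ge1$, take $i=\lfloor\sqrt{\Lambda/k}\rfloor$ to obtain
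$$\widehat\phi(k)\le2ki+|R_{i+1}|\le3\sqrt{\Lambda k}.$$

*Step 5: conclusion.* By (4.2), $\widehat k^{1/2}\le2\widehat\mu\big(t+3(\Lambda\widehat k)^{1/2}\big)$. By Step 3 and (5.1), $6\widehat\mu\sqrt\Lambda\le1/2$. Hence $\widehat k\le16\widehat\mu^2t^2$ and $\widehat\phi(\widehat k)\le12\widehat\mu t\sqrt\Lambda$. ∎

For Remark 5.1, note that (A.7) needs only $\lambda\ge C_0(s\ell+G)$. It implies that $\Delta^\top\widehat A\Delta\ge0$ for all $2s$-sparse $\Delta$, so (A.5) holds for all of them. The proof of Theorem 4.1, with pilot zero, then gives (A.6) on all of $\mathbb R^G$ for every element of $\widehat S$.

**Proof of Corollary 5.1.** Take $n=L$, $X=Z=\Psi$, $Y=\Psi\beta$, $r=\sigma=0$, and $\kappa=1/4$. Every exact solution with at most $s$ nonzero rows has zero residuals, and so belongs to $\widehat S$. By Theorem 4.1, a run with $\widehat k=0$ and $\widehat\delta=0$ certifies uniqueness.

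The proof of Theorem 5.1 applies with $b=\rho=1$, $\lambda=L$, and $\tau=0$. In that proof, $G$ and $\alpha$ enter only through $r$ and the bounds on $U$. We can therefore take $\ell=\log K$ and omit $G$ from (5.1). Since $s\le t^2+\Lambda_0(\beta)$, the required run exists with the stated probability. ∎

**Proof of Theorem 6.1.** For a $K\times K$ matrix $\Gamma$, let $\mathbb P_\Gamma$ be the distribution of the data when
$$X=\rho Z(I-\Gamma)+V+W,\qquad Y=X\beta+U,$$
with $(Z,U,V,W)$ as in (6.1). The benchmark is $\mathbb P_0$.

In Steps 1 to 3, the set $H\subseteq J(\beta)$ may be empty. We put $k=\max(1,\operatorname{rank}(\beta_H))$ and assume that
$$k\le(t+|H|)/4,\qquad\lambda\log^2K=o\big((t+|H|)^2/k\big). \tag{A.9}$$

*Step 1: competing parameters.* The argument is of the type used by Gleser and Hwang (1987) and Dufour (1997). Let $S$ be disjoint from $J(\beta)$, with $|S|\le t+|H|$. Suppose that $\Gamma$ is supported on $S\times S$ and that $\Gamma O=O$, where $O$ has $k$ orthonormal columns supported on $S$.

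Factor $\beta_H=B_1B_2$, where $B_1$ is $K\times k$ and $B_2$ is a nonzero $k\times G$ matrix. If $H$ is empty, take $B_1=0$. For $\varepsilon>0$, set
$$\Gamma_\varepsilon=\Gamma-\varepsilon B_1O^\top,\qquad\beta^\varepsilon=\beta-\beta_H+\varepsilon^{-1}OB_2 .$$
Since $\Gamma\beta_H=0$ and $O^\top\beta_H=0$,
$$(I-\Gamma_\varepsilon)(\beta-\beta^\varepsilon)=\beta_H-B_1B_2=0 .$$
Under $\mathbb P_{\Gamma_\varepsilon}$, the matrix $U(\beta^\varepsilon)=U+(V+W)(\beta-\beta^\varepsilon)$ therefore has i.i.d. Gaussian rows independent of $Z$. Also, $\beta^\varepsilon$ has at most $s_0-|H|+|S|\le s$ nonzero rows, none of them in $H$. The pair $(\mathbb P_{\Gamma_\varepsilon},\beta^\varepsilon)$ is admissible.

As $\varepsilon\to0$, we have $\|\beta^\varepsilon\|\to\infty$. Moreover $\mathbb P_{\Gamma_\varepsilon}\to\mathbb P_\Gamma$ in total variation because, given $(Z,U,V)$, the two differ by a vanishing shift of $W$. Thus, under $\mathbb P_\Gamma$, an honest test of $\beta_H=0$ rejects with probability at most $\alpha$. Likewise, an honest bound satisfies $\mathbb P_\Gamma(\widehat T\le c)\le\alpha$ for every finite $c$, so $\mathbb P_\Gamma(\widehat T<\infty)\le\alpha$.

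*Step 2: from a noisy matrix to a sample.* Suppose that we are given
$$M=4\sqrt\lambda\,\Gamma+\Theta, \tag{A.10}$$
where $\Theta$ is standard Gaussian and $\Gamma$ is unknown. Draw $(Z,U,V)$ and an independent $n\times K$ standard Gaussian matrix $\Theta'$. Since $K\le n$, (A.1) gives $\|Z\|\le4\sqrt n$ except with probability $e^{-2n}$. When this holds, set
$$X=\rho Z+V-\frac{ZM}{4\sqrt n}+\Big(I-\frac{ZZ^\top}{16n}\Big)^{1/2}\Theta',\qquad Y=X\beta+U .$$
Given $(Z,U,V)$, the last two terms of $X$ sum to $-\rho Z\Gamma$ plus a standard Gaussian matrix. The output is thus within $e^{-2n}$ of $\mathbb P_\Gamma$ in total variation. The construction does not use $\Gamma$.

*Step 3: from a graph to a noisy matrix.* Let $m$ be the largest power of two not exceeding $t+|H|$, so that $k\le m/2$. Choose $k$ columns at random from a Hadamard matrix of order $m$, and let $P$ project on their span. Its diagonal entries equal $k/m$. Each off-diagonal entry is $1/m$ times a sum of $k$ signs drawn without replacement from a balanced population. By Hoeffding's (1963) inequality, this sum exceeds $2\sqrt{k\log m}$ in absolute value with probability at most $2/m^2$. Some choice of columns therefore satisfies all $\binom m2$ bounds. For that choice, let
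$$\Gamma^0=\frac{P-(k/m)I}{1-k/m}.$$
This matrix is symmetric, has zero diagonal, has eigenvalue 1 with multiplicity $k$, and satisfies $|\Gamma^0|_\infty\le4\sqrt{k\log m}/m$.

Take a graph as in Assumption 6.1 with $m$ parts and $d=m\lfloor(K-s)/m\rfloor$ vertices. Since $m\le s=o(\sqrt K)$, we have $m=o(\sqrt d)$. Identify the vertices with indices outside $J(\beta)$, and let $\pi(i)$ be the part containing vertex $i$. For vertices $i<j$, let $\nu=4\sqrt{2\lambda}\,\Gamma^0_{\pi(i)\pi(j)}$. By (A.9), $\nu^2=o(1/\log K)$ uniformly over pairs.

We convert edges to Gaussian variables as in Ma and Wu (2015). Let $\varphi$ be the standard normal density. If the edge $ij$ is present, draw $\xi_{ij}$ from $\varphi(\cdot-\nu)$. If it is absent, draw $\xi_{ij}$ by rejection sampling from the density proportional to $(2\varphi-\varphi(\cdot-\nu))_+$. The negative part of $2\varphi-\varphi(\cdot-\nu)$ is supported on $\{x:\nu x>\log2\}$ and has mass $o(K^{-3})$. Hence a fair edge gives a variable within $o(K^{-3})$ of $N(0,1)$ in total variation, while a clique edge gives $N(\nu,1)$.

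With independent standard Gaussian variables $\zeta_{ij}$, set
$$M_{ij}=(\xi_{ij}+\zeta_{ij})/\sqrt2,\qquad M_{ji}=(\xi_{ij}-\zeta_{ij})/\sqrt2 .$$
Fill the other entries of the $K\times K$ matrix $M$ with independent standard Gaussian variables. Up to $o(1)$ in total variation, $M$ has the form (A.10). Without a clique, $\Gamma=0$. With a clique $S$, $\Gamma$ is a copy of $\Gamma^0$ on $S\times S$, because $S$ meets each part exactly once. Step 1 applies to this $\Gamma$.

Now apply Step 2, and accept if the test rejects (respectively, if $\widehat T<\infty$). With $\beta$, $\Gamma^0$, and the parameters of the design as advice, this is a polynomial-time algorithm. When there is a clique, it accepts with probability at most $\alpha+o(1)$. By Assumption 6.1, the same bound holds without a clique, hence under $\mathbb P_0$. This proves (ii). It also proves the conclusion of (i) whenever some $H$ satisfies (A.9).

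*Step 4: end of the proof of (i).* Passing to subsequences, we can assume that one of the following three cases holds throughout.

If $t^2\ge\Lambda_0(\beta)$, then $t\to\infty$ and $H=\emptyset$ satisfies (A.9).

If $t^2<\Lambda_0(\beta)$ and a set $H$ attaining $\Lambda_0(\beta)$ has $\operatorname{rank}(\beta_H)\le|H|/4$, then this $H$ satisfies (A.9).

Otherwise, $t^2<\Lambda_0(\beta)\le4s_0$, so $\lambda=o(s_0)$. Let $f$ have independent uniform entries $\pm s_0^{-1/2}$ on $J(\beta)$ and zeros elsewhere, and let $\Gamma=ff^\top$. For every $a\in\mathbb R^G$, the pair $(\mathbb P_\Gamma,\beta+fa^\top)$ is admissible. Thus $\mathbb P_\Gamma(\widehat T<\infty)\le\alpha$. With $f'$ an independent copy of $f$, the chi-square divergence of the mixture (A.10) from the distribution of $\Theta$ is
$$\mathbb E\exp\big(16\lambda(f^\top f')^2\big)-1\le(1-32\lambda/s_0)^{-1/2}-1\to0 .$$
By Step 2, the mixture of the distributions $\mathbb P_\Gamma$ is within $o(1)$ of $\mathbb P_0$ in total variation. Hence $\mathbb P_0(\widehat T<\infty)\le\alpha+o(1)$. ∎
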